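# A short proof of convergence for the inexact proximal gradient algorithm with random reshuffling

Claude

*Autonomous unpublished manuscript*

**Abstract** Proximal gradient algorithms with random reshuffling pass once through the data and then take a single proximal step. Jiang, Fang, Zeng, Sun and Chen gave convergence bounds for an exact and an inexact algorithm of this type on convex problems. This paper analyzes both algorithms with one two-sided inequality, which compares the objective with the function that an epoch minimizes. The proofs use only the descent lemma and the quadratic growth of strongly convex functions, and they hold for every sequence of permutations. The exact bound is obtained with smaller constants and a wider range of step sizes. The inexact bound is false as printed, because large gradient errors can cancel within an epoch, and we give a one-dimensional counterexample. We prove that bound for arbitrary errors after correcting one term. We also prove it unchanged under a condition that includes every case covered by the original argument.

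**Keywords** proximal operator, random reshuffling, inexact computation, inexact model, nonsmooth optimization

## 1 Introduction

Many tasks in signal recovery and statistical learning combine a large number of smooth losses with one nonsmooth penalty. They lead to the problem

$$\min_{x\in\mathbb R^d}\Big\{F(x)\triangleq f(x)+\phi(x)\Big\},\qquad f\triangleq\frac1n\sum_{i=1}^n f_i, \tag{1}$$

where the $f_i$ are smooth and convex and $\phi$ is convex. Logistic regression and Huber regression with an $l_1$ penalty are typical examples.

When $n$ is large, incremental methods [2] use one component at a time. Random reshuffling (RR) visits the components in a fresh random order in each epoch. Mishchenko et al. analyzed RR for smooth problems in [3], and with one proximal step per epoch for strongly convex composite problems in [4]. Liu and Zhou [5] obtained last-iterate bounds for the same exact algorithm without strong convexity or bounded gradients, at the cost of logarithmic factors. A recent survey is [6].

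In practice, gradients and proximal points are often computed only approximately. Schmidt et al. [7] quantified the effect of both errors on the deterministic proximal gradient algorithm, and Hamadouche et al. [8] derived further bounds. Jiang et al. [1] combined the techniques of [3] and [7] to study an exact algorithm (PG-RR) and an inexact algorithm (IPG-RR) for (1). For nonconvex problems, Mordukhovich and Pérez-Aros [9] recently gave a pathwise analysis with inexact gradients and diminishing step sizes. Table 1 compares these settings.

**Table 1** Related analyses of proximal gradient algorithms.

| Work | Proximal operator | Gradient | Order of components | Problem |
|---|---|---|---|---|
| [7, 8] | Inexact | Inexact | Full gradient | Convex |
| [4] | Exact | Exact | Random | Strongly convex |
| [5] | Exact | Exact | Random or arbitrary | Convex |
| [9] | Exact | Inexact | Arbitrary | Nonconvex |
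| [1] | Inexact | Inexact | Random | Convex |
| This paper | Inexact | Inexact | Arbitrary | Convex |

To our knowledge, the analysis in [1] is the only existing one for its inexact bound. It uses five lemmas: a variance formula for sampling without replacement, two estimates of a forward deviation by Bregman divergences, a description of inexact proximal points by $\varepsilon$-subgradients, and a bound for a recursive sequence. The present paper invokes none of them. Its contributions are as follows.

(1) We prove one elementary lemma, which bounds the function minimized in an epoch from above and below. A stronger form of [1, Theorem 1] then follows from a single chain of inequalities.

(2) The same chain, with the errors included, gives a bound for IPG-RR. It holds on every run and needs neither summable errors nor bounded subgradients of $\phi$.

(3) We deduce [1, Theorem 2], with its printed constants, under a condition on the partial sums of the gradient errors. We show that the printed statement is false without such a condition, and that changing one term makes it true for all errors.

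The individual ideas are known. The lemma says that an epoch supplies an inexact oracle in the sense of Devolder et al. [10], who treat gradients computed at shifted points in this way; see [11] for the formulation with models. Its use together with quadratic growth is the classical three-point argument [12]. Comparing an approximate proximal point with the exact one goes back to Rockafellar [13] and is also used in [8]. Bounding the largest distance to the solution by a quadratic inequality is the idea behind [7, Lemma 1]. Our contribution is to show that these few steps suffice for the results of [1], and to supply the correction.

Section 2 states the algorithms and the results. Sections 3 and 4 contain the proofs for PG-RR and IPG-RR. Section 5 gives the counterexample, and Section 6 concludes.

**Notations and preliminaries.** The norm $\|\cdot\|$ is Euclidean, and $[n]=\{1,\dots,n\}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. For $\eta>0$ and $\varepsilon\ge0$, we write $z\in\operatorname{prox}^{\varepsilon}_{\eta,\phi}(y)$ if

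$$2\eta\phi(z)+\|z-y\|^2\le 2\eta\varepsilon+\min_u\big\{2\eta\phi(u)+\|u-y\|^2\big\}. \tag{2}$$

For $\varepsilon=0$, the unique such point is $\operatorname{prox}_{\eta,\phi}(y)$.

We use two textbook facts [14, Chapter 5]. First, if $h$ is convex and $L$-smooth, then

$$0\le h(u)-h(v)-\langle\nabla h(v),u-v\rangle\le\frac L2\|u-v\|^2\quad\text{for all }u,v. \tag{3}$$

Second, if $H:\mathbb R^d\to\mathbb R$ is such that $H-\|\cdot\|^2$ is convex, then $H$ has a unique minimizer $p$, and

$$H(p)+\|u-p\|^2\le H(u)\quad\text{for all }u. \tag{4}$$

## 2 Problem description and algorithms

We work under the hypotheses of [1].

**Assumption 1.** In problem (1):

(1) Each $f_i:\mathbb R^d\to\mathbb R$ is convex and $L$-smooth, and $\phi:\mathbb R^d\to\mathbb R$ is convex.

(2) $\|\nabla f_i(x)\|\le G_f$ for all $i$ and $x$.

(3) $F$ attains its minimum $F_*$ at a point $x_*$.

(4) Every subgradient of $\phi$ has norm less than $G_\phi$.

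Item (4) and the variance $\sigma_*^2\triangleq\frac1n\sum_{i=1}^n\|\nabla f_i(x_*)-\nabla f(x_*)\|^2$ are needed only to state the bounds of [1]. For a step size $\gamma>0$ and iterates $x_0,\dots,x_T$ with $T\ge1$, we write

$$\eta\triangleq n\gamma,\qquad r_t\triangleq\|x_t-x_*\|,\qquad \tilde x_T\triangleq\frac1T\sum_{t=1}^T x_t .$$

### 2.1 PG-RR algorithm

**Algorithm 1 (PG-RR).** In epoch $t=0,\dots,T-1$, choose a permutation $(\pi_0,\dots,\pi_{n-1})$ of $[n]$, set $x_t^0=x_t$, and compute

$$x_t^{i+1}=x_t^i-\gamma\nabla f_{\pi_i}(x_t^i)\quad(0\le i<n),\qquad x_{t+1}=\operatorname{prox}_{\eta,\phi}(x_t^n).$$

RR draws the permutations uniformly at random. Our results hold however they are chosen.

**Theorem 1.** Let Assumption 1 (1)–(3) hold and let $\eta L\le 2/3$. For every sequence of permutations, Algorithm 1 satisfies

$$F(\tilde x_T)-F_*\le\frac{r_0^2}{2\eta T}+\frac12L\eta^2G_f^2. \tag{5}$$

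**Remark 1.** Theorem 1 of [1] assumes $\eta L\le1/\sqrt3$ and states that

$$\mathbb E[F(\tilde x_T)-F_*]\le\frac{r_0^2}{2\eta T}+\frac38\gamma^2Ln\sigma_*^2+L\eta^2\Big(G_f^2+\frac32G_\phi^2\Big).$$

Since $1/\sqrt3<2/3$, this follows from (5) by taking expectations. The term $L\eta^2G_f^2$ is already large enough to cover the worst ordering, which is why no probability is needed. Random orderings do help in finer bounds that avoid $G_f$, such as those in [3, 5].

### 2.2 IPG-RR algorithm

**Algorithm 2 (IPG-RR).** Proceed as in Algorithm 1, with the updates

$$x_t^{i+1}=x_t^i-\gamma\big(\nabla f_{\pi_i}(x_t^i)+e_t^i\big)\quad(0\le i<n),\qquad x_{t+1}\in\operatorname{prox}^{\varepsilon_{t+1}}_{\eta,\phi}(x_t^n).$$

The gradient errors $e_t^i$, written $e_{\pi_i}(x_t^i)$ in [1], are arbitrary vectors. Let $s_t^i\triangleq\sum_{j<i}e_t^j$ be their partial sums, and let $e_{t+1}\triangleq s_t^n$ be the net error of the epoch. Define

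$$A_T\triangleq\sum_{t=1}^T\big(\gamma\|e_t\|+\sqrt{2\eta\varepsilon_t}\big),\qquad E_T\triangleq\frac1n\sum_{t=0}^{T-1}\sum_{i=0}^{n-1}\|s_t^i\|^2 .$$

**Theorem 2.** Let Assumption 1 (1)–(3) hold and let $\eta L\le2/3$. For all permutations and all errors, Algorithm 2 satisfies

$$F(\tilde x_T)-F_*\le\frac{r_0^2+C_T+2A_T\big(2A_T+r_0+\sqrt{C_T}\big)}{2\eta T}, \tag{6}$$

where

$$C_T\triangleq2\eta^3LTG_f^2+6\gamma^3LnE_T+2\eta\sum_{t=1}^T\varepsilon_t .$$

For comparison, Theorem 2 of [1] assumes that $12\eta^2L^2\le1$ and that $\{\|e_t\|\}$ and $\{\varepsilon_t\}$ are summable. It states that $\mathbb E[F(\tilde x_T)-F_*]$ is at most

$$\frac{r_0^2+B_T+2A_T\big(2A_T+r_0+\sqrt{B_T}\big)}{2\eta T}+\frac{A_T\sigma_*\sqrt{\gamma T/L}+\gamma T\sigma_*^2/(4L)}{2\eta T}, \tag{7}$$

where

$$B_T\triangleq\frac{2\eta TG_f^2}{3L}+\frac{\eta TG_\phi^2}{2L}+6\gamma^3Ln\sum_{t=1}^T\|e_t\|^2+2\eta(1+2\eta L)\sum_{t=1}^T\varepsilon_t .$$

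**Corollary 1.** Let Assumption 1 hold and let $12\eta^2L^2\le1$.

(i) On every run of Algorithm 2, $F(\tilde x_T)-F_*$ is at most (7) with the sum $\sum_{t=1}^T\|e_t\|^2$ in $B_T$ replaced by $E_T$.

(ii) The bound (7) holds unchanged on every run for which

$$E_T\le\sum_{t=1}^T\|e_t\|^2+n^2T\,(G_f^2+G_\phi^2). \tag{8}$$

In both cases the second fraction in (7) may be dropped.

Bounds in expectation follow by averaging over runs. If the error sizes are random, the right-hand side is averaged as well.

**Remark 2.** Condition (8) cannot simply be omitted, as Section 5 shows. The proof of Lemma 4 in [1] uses the identity $x_t^k=x_t-\gamma\sum_{i<k}\nabla f_{\pi_i}(x_t^i)$ for $0\le k<n$. For Algorithm 2 this identity omits the term $-\gamma s_t^k$, so it holds in all $T$ epochs exactly when $E_T=0$. Corollary 1 (ii) therefore contains every case to which that argument applies.

**Remark 3.** Condition (8) also holds if $\|s_t^i\|\le\|e_{t+1}\|$ for all $t$ and $i$. It holds regardless of cancellation if $\|e_t^i\|^2\le3(G_f^2+G_\phi^2)$ for all $t$ and $i$, because $\sum_{i<n}i^2\le n^3/3$. Moreover, if $\|e_{t+1}\|$ is replaced throughout (7) by $\sum_i\|e_t^i\|$, then part (i) shows that the resulting bound holds for all errors.

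**Remark 4.** When the errors vanish, (7) still contains the term $G_f^2/(3L)+G_\phi^2/(4L)$, which does not depend on the step size. The corresponding term in (6) is $L\eta^2G_f^2$, which tends to zero with $\gamma$.

## 3 Theoretical analysis of PG-RR algorithm

We linearize each component at the point where the algorithm visits it.

**Definition 1.** For either algorithm, the model and the drift of epoch $t$ are

$$H_t(u)\triangleq\|u-x_t\|^2+2\eta\phi(u)+2\gamma\sum_{i=0}^{n-1}\Big[f_{\pi_i}(x_t^i)+\langle\nabla f_{\pi_i}(x_t^i),u-x_t^i\rangle\Big],$$

$$b_t\triangleq3\gamma L\sum_{i=0}^{n-1}\|x_t^i-x_t\|^2 .$$

The function $H_t-\|\cdot\|^2$ is convex, so (4) applies to $H_t$. The next lemma does not depend on how the points $x_t^i$ were produced.

**Lemma 1.** If Assumption 1 (1) holds and $\eta L\le2/3$, then for all $u$,

$$2\eta F(u)-b_t\le H_t(u)\le2\eta F(u)+\|u-x_t\|^2. \tag{9}$$

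*Proof.* Apply (3) with $h=f_{\pi_i}$ and $v=x_t^i$, multiply by $2\gamma$, and sum over $i$. Each component occurs exactly once, so

$$0\le2\eta F(u)+\|u-x_t\|^2-H_t(u)\le\gamma L\sum_{i=0}^{n-1}\|u-x_t^i\|^2 .$$

Young's inequality gives $\|u-x_t^i\|^2\le\frac32\|u-x_t\|^2+3\|x_t^i-x_t\|^2$. Since $\frac32\eta L\le1$, the right-hand side above is at most $\|u-x_t\|^2+b_t$. ∎

*Proof of Theorem 1.* We have $x_t^n=x_t-\gamma\sum_i\nabla f_{\pi_i}(x_t^i)$. Expanding the square shows that $H_t(u)$ differs from $2\eta\phi(u)+\|u-x_t^n\|^2$ by a constant. Hence $x_{t+1}$ minimizes $H_t$. By (9) and (4),

$$2\eta F(x_{t+1})-b_t+r_{t+1}^2\le H_t(x_{t+1})+r_{t+1}^2\le H_t(x_*)\le2\eta F_*+r_t^2. \tag{10}$$

Since $\|x_t^i-x_t\|\le i\gamma G_f$ and $\sum_{i<n}i^2\le n^3/3$, we have $b_t\le\eta^3LG_f^2$. Summing (10) over $t=0,\dots,T-1$ gives

$$2\eta\sum_{t=1}^T\big(F(x_t)-F_*\big)\le r_0^2+\eta^3LTG_f^2 .$$

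Dividing by $2\eta T$ and using the convexity of $F$ yields (5). ∎

## 4 Theoretical analysis of IPG-RR algorithm

The errors have two effects on the chain (10). The model acquires a linear term, and it is minimized only approximately.

*Proof of Theorem 2.* Fix $t$, and put

$$\delta\triangleq\sqrt{2\eta\varepsilon_{t+1}},\qquad H(u)\triangleq H_t(u)+2\gamma\langle e_{t+1},u-x_*\rangle .$$

Let $p$ be the minimizer of $H$. Now $x_t^n=x_t-\gamma\sum_i\nabla f_{\pi_i}(x_t^i)-\gamma e_{t+1}$, so $H(u)$ differs from $2\eta\phi(u)+\|u-x_t^n\|^2$ by a constant. Thus (2) says that $H(x_{t+1})\le H(p)+\delta^2$, and (4) gives $\|x_{t+1}-p\|\le\delta$. It follows that

$$\|p-x_*\|^2\ge r_{t+1}^2+2\langle x_{t+1}-x_*,p-x_{t+1}\rangle\ge r_{t+1}^2-2\delta r_{t+1}.$$

Using (4) again, this time with $u=x_*$, we obtain

$$H(x_{t+1})-\delta^2+r_{t+1}^2-2\delta r_{t+1}\le H(p)+\|p-x_*\|^2\le H(x_*)=H_t(x_*).$$

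By the Cauchy–Schwarz inequality, $H(x_{t+1})\ge H_t(x_{t+1})-2\gamma\|e_{t+1}\|r_{t+1}$. Applying (9) at both ends therefore gives

$$2\eta\big(F(x_{t+1})-F_*\big)+r_{t+1}^2\le r_t^2+b_t+2\eta\varepsilon_{t+1}+2\big(\gamma\|e_{t+1}\|+\sqrt{2\eta\varepsilon_{t+1}}\big)r_{t+1}. \tag{11}$$

Since $\|x_t^i-x_t\|\le\gamma(iG_f+\|s_t^i\|)$, the drift satisfies

$$b_t\le6\gamma^3L\sum_{i=0}^{n-1}\big(i^2G_f^2+\|s_t^i\|^2\big)\le2\eta^3LG_f^2+6\gamma^3L\sum_{i=0}^{n-1}\|s_t^i\|^2 .$$

Let $M\triangleq\max_{1\le k\le T}r_k$. For $1\le k\le T$, summing (11) over $t=0,\dots,k-1$ gives

$$2\eta\sum_{t=1}^k\big(F(x_t)-F_*\big)+r_k^2\le r_0^2+C_T+2A_TM. \tag{12}$$

The sum on the left is nonnegative. Choosing $k$ with $r_k=M$, we get $M^2\le r_0^2+C_T+2A_TM$, and hence

$$M\le A_T+\sqrt{A_T^2+r_0^2+C_T}\le2A_T+r_0+\sqrt{C_T}.$$

Substitute this into (12) with $k=T$, divide by $2\eta T$, and use the convexity of $F$. This proves (6). ∎

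*Proof of Corollary 1.* The step-size condition implies $\eta L\le2/3$ and $\eta^3L\le\eta/(12L)$. The right-hand side of (6) increases with $C_T$, so it suffices to show that $C_T\le B_T$. In case (i), with $B_T$ modified as stated, this holds term by term. In case (ii), condition (8) gives

$$C_T\le\eta^3LT\,(8G_f^2+6G_\phi^2)+6\gamma^3Ln\sum_{t=1}^T\|e_t\|^2+2\eta\sum_{t=1}^T\varepsilon_t\le B_T .\qquad∎$$

## 5 Numerical counterexample

This section shows, in exact arithmetic, that (7) can fail when (8) is not assumed. Take $d=1$, $n=3$, $\gamma=1/12$, $\phi(x)=|x|/3$, and

$$f_1(x)=f_2(x)=f_3(x)=\begin{cases}x^2/2,&|x|\le1,\\ |x|-1/2,&|x|>1.\end{cases}$$

Assumption 1 holds with $L=G_f=G_\phi=1$, $x_*=0$ and $F_*=0$. Also $\sigma_*=0$, $\eta=1/4$, and $12\eta^2L^2=3/4\le1$.

Fix $a\ge1$. Give all three components the same gradient error, equal to $24a$ at the point $a$, to $-24a$ at the point $-a$, and to zero elsewhere. Let the proximal steps be exact. The permutation then has no effect, and an epoch that starts at $x_t=a$ proceeds as in Table 2.

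**Table 2** One epoch of IPG-RR started at $a$.

| $i$ | $x_t^i$ | Gradient | Error $e_t^i$ | $x_t^{i+1}$ |
|---|---|---|---|---|
| 0 | $a$ | $1$ | $24a$ | $-a-1/12$ |
| 1 | $-a-1/12$ | $-1$ | $0$ | $-a$ |
| 2 | $-a$ | $-1$ | $-24a$ | $a+1/12$ |

The proximal step is soft thresholding at level $\eta/3=1/12$, so $x_{t+1}=a$. Starting from $x_0=a$, we therefore have

$$F(\tilde x_T)-F_*=\frac{4a}3-\frac12\quad\text{for all }T.$$

On the other hand, $e_t=0$ and $\varepsilon_t=0$ for all $t$, so every hypothesis of [1, Theorem 2] holds. We have $A_T=0$ and $B_T=7\eta T/6$, and (7) equals

$$\frac{2a^2}{T}+\frac7{12}.$$

For $a=2$ and $T\ge6$, the true gap is $26/12$, while (7) is at most $23/12$. Since $a$ can be arbitrarily large, enlarging the numerical constants in (7) would not repair it. The errors move the points at which gradients are evaluated even when their sum is zero, and $E_T$ measures this effect.

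## 6 Conclusion

An epoch of PG-RR minimizes a strongly convex model that satisfies the two-sided estimate (9), and an epoch of IPG-RR approximately minimizes a linear perturbation of that model. This observation gives short deterministic proofs for both algorithms. The exact theorem of [1] follows in a stronger form. The inexact theorem, which fails as printed for large cancelling errors, follows unchanged under (8) and for all errors after one term is corrected. A natural next question is whether an equally short argument can handle both kinds of error without bounded gradients, as least-squares losses require.
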